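\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\bR{\mathbb{R}}
\newcommand\op{\mathrm{op}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A note on the convergence of modified RED: \\ a short proof without orthogonal projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Traonmilin and Aujol proved that a modified regularization-by-denoising (RED) algorithm achieves stable recovery at a linear rate. Besides restricted isometry and restricted Lipschitz conditions, they assume that the projection is close to an orthogonal one. We give a shorter proof, made of one identity and one triangle inequality. It makes no use of the last assumption, which answers a question of these authors, and it improves their rate and their error term.
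\end{abstract}

\section{Introduction}

Let $\hat{x}$ be an unknown element of a model set $\Sigma \subset \bR^N$, measured through a matrix $A \in \bR^{m\times N}$ with noise $e \in \bR^m$:
\begin{equation}\label{eq:model}
y = A\hat{x}+e.
\end{equation}
Given a map $P_\Sigma$ with values in $\Sigma$ and a step size $\mu>0$, generalized projected gradient descent (GPGD) estimates $\hat{x}$ by iterating
\begin{equation}\label{eq:GPGD}
x_{n+1} = P_\Sigma(x_n)-\mu A^T(AP_\Sigma(x_n)-y).
\end{equation}
Traonmilin, Aujol and Guennec \cite[Theorem 2.1]{TAG} showed that, without noise, each step multiplies the error by at most $\delta\beta$. Here $\delta$ is a restricted isometry constant and $\beta$ is a restricted Lipschitz constant of $P_\Sigma$. Noise, model errors and inexact projections are treated in \cite{JTN,JTA}. Earlier recovery bounds for plug-and-play methods, due to Liu et al.~\cite{Liu}, rely on a global Lipschitz condition.

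In \cite{TA}, Traonmilin and Aujol carried this analysis over to a variant of regularization by denoising (RED) \cite{RED}. Their theorem has two further hypotheses: the orthogonal projection onto $\Sigma$ exists, and $P_\Sigma$ stays within a distance $\eta$ of it. The constant $\eta$ enters their error bound even when $e=0$. At the end of their Section~3, they ask whether a general restricted Lipschitz projection would do. We know of no proof of their theorem other than the original one.

That proof is elementary. It regards a modified RED step as a perturbed GPGD step, and the two further hypotheses serve to bound the perturbation. We regard the step instead as a convex combination of a GPGD step and a plain gradient step, so that there is no perturbation to bound. This proves the theorem of \cite{TA} in a stronger form and gives a positive answer to their question.

The tools are known ones. The factor $\delta\beta$ is obtained as in \cite{TAG}. Estimating a convex combination term by term is the usual first step for Krasnosel'ski\u{\i}--Mann iterations \cite{BC}. Averaged operators are also common in the plug-and-play literature \cite{Sun,Cohen}, and they are considered for classical RED in \cite[Section 4]{TA}. Our contribution is the choice of decomposition for modified RED, together with an example in which the resulting bound is attained.

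\section{Notations}

The definitions below come from \cite{TAG,TA}.

\begin{definition}[Restricted isometry constant]
A matrix $B\in\bR^{N\times N}$ admits $\delta\in[0,1)$ as a restricted isometry constant on $\Sigma-\Sigma$ when
\begin{equation}\label{eq:RIC}
\|(I-B)(x-x')\|_2\leq\delta\|x-x'\|_2 \qquad\text{for all } x,x'\in\Sigma.
\end{equation}
The least such constant is written $\delta_\Sigma(B)$.
\end{definition}

\begin{definition}[Generalized and orthogonal projections]
Any map $P:\bR^N\to\Sigma$, possibly set-valued, is called a generalized projection onto $\Sigma$. If every $z\in\bR^N$ has a nearest point in $\Sigma$, we call $\Sigma$ proximinal, and the nearest points form the orthogonal projection $P_\Sigma^\perp(z)$.
\end{definition}

When $P$ is set-valued, $P(z)$ in a formula stands for an arbitrary element of this set. In an algorithm, one such element is chosen at each iteration.

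\begin{definition}[Restricted Lipschitz constant]
A generalized projection $P$ onto $\Sigma$ is restricted $\beta$-Lipschitz when
\begin{equation}\label{eq:Lip}
\|P(z)-x\|_2\leq\beta\|z-x\|_2 \qquad\text{for all } z\in\bR^N,\ x\in\Sigma.
\end{equation}
The least such constant is written $\beta_\Sigma(P)$.
\end{definition}

We also set
\[
M=I-\mu A^TA,\qquad L=\|M\|_{\op}.
\]

\section{Convergence of the modified RED algorithm}

As in \cite[Section 3]{TA}, fix $\lambda\in[0,1]$. Starting from any $x_0\in\bR^N$, the modified RED iterations are
\begin{equation}\label{eq:modRED}
\begin{split}
z_n&=(1-\lambda)x_n+\lambda P_\Sigma(x_n),\\
x_{n+1}&=z_n-\mu A^T(Az_n-y).
\end{split}
\end{equation}
Classical RED has $Ax_n$ in place of $Az_n$ in the second line.

\begin{theorem}\label{th:main}
Let $\Sigma\subset\bR^N$ be any set containing $\hat{x}$, and let $P_\Sigma$ be a generalized projection onto $\Sigma$. Let $\beta=\beta_\Sigma(P_\Sigma)$ and $\delta=\delta_\Sigma(\mu A^TA)$. If
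\[
\rho:=(1-\lambda)L+\lambda\delta\beta<1,
\]
then the iterates \eqref{eq:modRED} satisfy, for all $n\geq0$,
\begin{equation}\label{eq:main}
\|x_n-\hat{x}\|_2\leq\rho^n\|x_0-\hat{x}\|_2+\frac{1-\rho^n}{1-\rho}\,\mu\|A^Te\|_2.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:model}, we have $x_{n+1}-\hat{x}=M(z_n-\hat{x})+\mu A^Te$, that is,
\begin{equation}\label{eq:identity}
x_{n+1}-\hat{x}=(1-\lambda)M(x_n-\hat{x})+\lambda M(P_\Sigma(x_n)-\hat{x})+\mu A^Te.
\end{equation}
Since $P_\Sigma(x_n)$ and $\hat{x}$ lie in $\Sigma$, \eqref{eq:RIC} and \eqref{eq:Lip} give $\|M(P_\Sigma(x_n)-\hat{x})\|_2\leq\delta\beta\|x_n-\hat{x}\|_2$. Taking norms in \eqref{eq:identity} therefore yields
\[
\|x_{n+1}-\hat{x}\|_2\leq\rho\|x_n-\hat{x}\|_2+\mu\|A^Te\|_2,
\]
and \eqref{eq:main} follows by induction.
\end{proof}

The theorem of Traonmilin and Aujol follows by enlarging the constants.

\begin{corollary}[{\cite[Theorem 3.1]{TA}}]\label{cor:TA}
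Let $\Sigma$ be proximinal, let $\|P_\Sigma-P_\Sigma^\perp\|_2\leq\eta$, and let $\beta$ and $\delta$ be as above. If $r:=\delta\beta+|1-\lambda|L<1$, then the iterates \eqref{eq:modRED} satisfy, for all $n\geq0$,
\begin{equation}\label{eq:TA}
\|x_n-\hat{x}\|_2\leq r^n\|x_0-\hat{x}\|_2+\frac{1}{1-r}\left(|1-\lambda|L\eta+\mu\|A^Te\|_2\right).
\end{equation}
\end{corollary}

\begin{proof}
We have $0\leq\rho\leq r<1$ and $\eta\geq0$, so \eqref{eq:main} holds and implies \eqref{eq:TA}.
\end{proof}

To see what has been removed, recall the argument of \cite{TA}. It also starts from $M(z_n-\hat{x})+\mu A^Te$, but then adds and subtracts $P_\Sigma(x_n)$ to reach
\[
z_n-\hat{x}=(P_\Sigma(x_n)-\hat{x})+(1-\lambda)(x_n-P_\Sigma(x_n)).
\]
The residual $x_n-P_\Sigma(x_n)$ needs an estimate of its own. This takes an auxiliary nearest point, another triangle inequality and the minimality of that point:
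\[
\|x_n-P_\Sigma(x_n)\|_2\leq\|x_n-P_\Sigma^\perp(x_n)\|_2+\eta\leq\|x_n-\hat{x}\|_2+\eta.
\]
Neither step has a counterpart in our proof, since \eqref{eq:identity} only substitutes the definition of $z_n$.\footnote{The algorithm is defined in \cite{TA} for $\lambda\in[0,1]$, the range treated here. For any other real $\lambda$, the last two displays still give $\|x_{n+1}-\hat{x}\|_2\leq r\|x_n-\hat{x}\|_2+|1-\lambda|L\eta+\mu\|A^Te\|_2$, hence \eqref{eq:TA}. That extension is the original argument, and we claim no simplification of it.}

Avoiding the residual also strengthens the result in three ways.
\begin{itemize}
\item No hypothesis involves $P_\Sigma^\perp$. This settles the question raised at the end of \cite[Section 3]{TA}.
\item If $e=0$ and $\rho<1$, the iterates converge to $\hat{x}$ itself. The bound \eqref{eq:TA} only gives $\limsup_n\|x_n-\hat{x}\|_2\leq(1-\lambda)L\eta/(1-r)$.
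\item The rate drops from $r$ to $\rho=r-(1-\lambda)\delta\beta$. For instance, if $\ker A\neq\{0\}$ and $\mu\|A\|_{\op}^2\leq2$, then $L=1$ and $\rho=1-\lambda(1-\delta\beta)$. Under the GPGD condition $\delta\beta<1$, every $\lambda\in(0,1]$ is then admissible, whereas $r<1$ requires $\lambda>\delta\beta$.
\end{itemize}

\section{On the sharpness of the bound}

This section is not needed for the proof above. It shows that, when $\delta\beta<L\leq1$, the bound \eqref{eq:main} cannot be improved under the hypotheses of Theorem~\ref{th:main}. We make the worst cases of \eqref{eq:RIC} and \eqref{eq:Lip} occur together, as suggested for GPGD in \cite[Remark 2.2]{TAG}.

\begin{proposition}
Let $\lambda\in(0,1]$, $\beta\geq1$, $\delta\geq0$ and $\delta\beta<L\leq1$. There are $A\in\bR^{2\times2}$, $\mu$, $\Sigma$ and $P_\Sigma$ having exactly the constants $L$, $\delta$ and $\beta$, together with $\hat{x}\in\Sigma$, $x_0\neq\hat{x}$ and a noise $e$ of any prescribed norm, such that \eqref{eq:main} is an equality for every $n$.
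\end{proposition}

\begin{proof}
The assumptions give $\rho<1$. Put $c=\delta/L$, so that $0\leq c\leq\beta c<1$, and consider the unit vectors $u=(1,0)$ and $v=(c,\sqrt{1-c^2})$. Take
\[
\mu=1,\qquad A=\mathrm{diag}(\sqrt{1-L},1),\qquad\Sigma=\{sv:s\geq0\}.
\]
Then $M=\mathrm{diag}(L,0)$ has norm $L$, with $Mu=Lu$ and $Mv=\delta u$. As $\Sigma-\Sigma=\bR v$, we get $\delta_\Sigma(\mu A^TA)=\delta$.

Define $P_\Sigma(tu)=\beta tv$ for $t\geq0$, and $P_\Sigma=P_\Sigma^\perp$ at all other points. At those other points \eqref{eq:Lip} holds, because the orthogonal projection onto the closed convex set $\Sigma$ is $1$-Lipschitz and fixes $\Sigma$. For $s,t\geq0$,
\[
\beta^2\|tu-sv\|_2^2-\|\beta tv-sv\|_2^2=2\beta st(1-\beta c)+(\beta^2-1)s^2\geq0,
\]
with equality when $s=0$. Hence $\beta_\Sigma(P_\Sigma)=\beta$.

Finally, take $\hat{x}=0$, $x_0=u$ and $e=\varepsilon u$ with $\varepsilon\geq0$, so that $A^Te=\|A^Te\|_2\,u$. If $x_n=t_nu$ with $t_n\geq0$, then \eqref{eq:identity} gives $x_{n+1}=(\rho t_n+\|A^Te\|_2)u$. By induction, \eqref{eq:main} is an equality for all $n$.
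\end{proof}

Two questions are not addressed here. The first is whether $\rho$ remains the best rate when $L>1$, or for a given model such as sparse vectors. The second is the question of \cite[Section 4]{TA} on classical RED. For that algorithm, the analogue of \eqref{eq:identity} is
\[
x_{n+1}-\hat{x}=(M-\lambda I)(x_n-\hat{x})+\lambda(P_\Sigma(x_n)-\hat{x})+\mu A^Te.
\]
The matrix $M$ no longer acts on the secant $P_\Sigma(x_n)-\hat{x}$, so a term-by-term estimate gains nothing from the restricted isometry constant.

\end{document}
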